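# A short proof that incrementally optimal relaxation labeling loses information

Claude

*Autonomous unpublished manuscript*

*Poole showed that, in a one-dimensional Markov image model, two iterations of incrementally optimal relaxation do not in general recover the class probabilities obtainable directly from the same five pixels. His proof used computer algebra. This paper proves the theorem by evaluating one fraction on two striped images. The same example gives a strictly larger error rate at every iteration from the second onwards.*

*A separate fixed-point argument then shows that the identity between the two functions fails for any number of classes, whenever the transition probabilities are positive and the labels are not independent. Under stated positivity and dependence conditions, it also fails in two dimensions.*

The problem is to infer the class $Y_i$ of each pixel $i$ from noisy data $X_i$ and from the data nearby. Probabilistic relaxation labeling (PRL) first replaces the data at each pixel by the vector of *a posteriori* probabilities (PPs) $\mathbf q_i^0=\mathbf D(Y_i\mid X_i)$, where $\mathbf D$ denotes a distribution over the classes. It then repeatedly revises each vector using those of its neighbours. After $k$ revisions a pixel has been influenced by the data within distance $k$, and one may ask whether those data have been fully used.

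Bayesian updating rules were studied by Peleg [8] and by Kittler and Föglein [4]. The danger of counting evidence twice when neighbours' beliefs are combined is discussed by Pearl [7], and Baranwal [1] has recently compared one particular aggregation rule with the exact posterior. Poole's main result [10, theorem 2] goes beyond the failure of a particular rule: after an exact Bayesian first update, *no* second update can recover the five-pixel posterior.

His strategy, which we keep, is to find two inputs that the first update confuses. The algebra was done with the REDUCE system and is deferred in [10] to an unpublished thesis [9]. I have not seen the thesis, and know of no other proof. The simplification here is to choose a model in which two dissenting neighbours exactly cancel a pixel's own evidence. A striped image and its negative are then both erased by the first update.

The proof is complete at the end of theorem 1. The later theorems are additions and are not needed for it.

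## The updating scheme

Poole's *incrementally optimal updating* (IOU) scheme computes at each stage the exact class distribution given three current vectors:

$$\mathbf q_i^k=\mathbf g^k(\mathbf q_{i-1}^{k-1},\mathbf q_i^{k-1},\mathbf q_{i+1}^{k-1})\stackrel{\rm def}{=}\mathbf D(Y_i\mid \mathbf q_{i-1}^{k-1},\mathbf q_i^{k-1},\mathbf q_{i+1}^{k-1}).$$

It is to be compared with the single-stage context function

$$\mathbf F^w(\mathbf q^0_{-w},\dots,\mathbf q^0_w)\stackrel{\rm def}{=}\mathbf D(Y_0\mid\mathbf q^0_{-w},\dots,\mathbf q^0_w).$$

Thus $\mathbf g^1=\mathbf F^1$. The result of two iterations is written

$$\mathbf g^2.\mathbf g^1(a,b,c,d,e)=\mathbf g^2\big(\mathbf g^1(a,b,c),\,\mathbf g^1(b,c,d),\,\mathbf g^1(c,d,e)\big).$$

## Analysis of IOU on striped images

### The model

In the *tooth-comb model* the labels form a stationary Markov chain on $\{1,\dots,m\}$, with prior $\pi$ and transition matrix $P$. The data are class-conditionally independent: given the labels, the $X_i$ are independent, and each has a distribution determined by $Y_i$ alone.

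We use the following instance.

- There are two equally likely classes.
- The chain keeps its class with probability $7/9$ and changes it with probability $2/9$.
- The data values are $+$ and $-$, with probabilities $(4/5,\,1/5)$ in class 1 and $(1/5,\,4/5)$ in class 2.

Every finite string of data has positive probability. (If densities are preferred, spread the two symbols uniformly over disjoint unit intervals.)

### The context functions

Represent a PP vector by its *odds*, the probability of class 1 divided by that of class 2. The initial odds are $4$ at a $+$ and $1/4$ at a $-$.

By Bayes' rule, the posterior weight of a labeling of a window is a product. It has a factor $7/9$ or $2/9$ for each adjacent pair, and a pixel with odds $r$ weights its two classes in the ratio $r:1$. Summing over the class of an end pixel with odds $r$ therefore multiplies its neighbour's odds by

$$\phi(r)=\frac{7r+2}{2r+7},\qquad\text{where}\quad \phi(4)=2,\quad \phi(1/r)=1/\phi(r).$$

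This is the usual hidden Markov recursion [2]. Applying it from both ends gives

$$\mathbf g^1(a,b,c)=\phi(a)\,b\,\phi(c),\qquad
\mathbf F^2(a,b,c,d,e)=\phi\big(\phi(a)\,b\big)\;c\;\phi\big(d\,\phi(e)\big).\tag{1}$$

### Can a second update recover the five-pixel posterior?

**Theorem 1 (Poole's theorem 2)** *$\mathbf F^2\ne\mathbf g^2.\mathbf g^1$. Indeed, in the instance above, every function of $(\mathbf q^1_{-1},\mathbf q^1_0,\mathbf q^1_1)$ differs from $\mathbf F^2$ with positive probability.*

*Proof.* Consider the windows ${+}{-}{+}{-}{+}$ and ${-}{+}{-}{+}{-}$. By (1),

$$\mathbf g^1(4,\tfrac14,4)=2\cdot\tfrac14\cdot2=1,\qquad \mathbf g^1(\tfrac14,4,\tfrac14)=\tfrac12\cdot4\cdot\tfrac12=1,$$

so both present the triple $(1,1,1)$ to the second update. But $\mathbf F^2$ is $4\,\phi(\tfrac12)^2=121/64$ on the first window and $64/121$ on the second. Any function of the triple is therefore wrong on at least one of the two windows, and each has positive probability. ∎

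The theorem says that the identity fails in the model. It cannot fail in every instance, since independent labels or noiseless data give equality. It also matters that the first update is $\mathbf g^1$, as it is in Poole's statement and argument. His accompanying remark about all PRL updating functions needs this restriction, because an arbitrary first update could give the eight possible data triples eight different codes and so lose nothing.

### Do further iterations help?

**Theorem 2** *In the same instance, for every $k\ge2$, any classifier based on $\mathbf q^1_{-k+1},\dots,\mathbf q^1_{k-1}$ has a strictly larger error rate than the maximum a posteriori (MAP) classifier based on $\mathbf F^k$. In particular this holds for $k$ iterations of IOU.*

*Proof.* Take the two alternating strings on $-k,\dots,k$. On both, all the first-stage odds in question equal 1, so the classifier treats them alike.

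Let $r_j$ be the odds at a $+$ pixel, given its own data and $j$ further alternating pixels on one side. Then $r_0=4$ and $r_{j+1}=4/\phi(r_j)$. Since $\phi$ increases from $\phi(1)=1$ to $\phi(4)=2$, induction gives $2\le r_j<4$ for $j\ge1$. On the string with central $+$ we thus have

$$\mathbf F^k=4/\phi(r_{k-1})^2>1,$$

and on the other string we have the reciprocal. The two strings have opposite, unique MAP labels. Hence the classifier's conditional error exceeds the MAP error on one of them, and it is at least the MAP error on every other string. ∎

### Does the second update depend on the data distributions?

The stripes also give Poole's other negative result.

**Theorem 3 (Poole's theorem 3)** *For the chain above, there are two data distributions whose functions $\mathbf g^2$ differ at a triple having positive probability under both.*

*Proof.* Compare the original data with data taking the values $+,-,*$, with probabilities $(4/9,2/9,3/9)$ in class 1 and $(1/9,8/9,0)$ in class 2. The new odds are $4$, $1/4$ and $\infty$, so a neighbour contributes a factor $2$, $1/2$ or $7/2$. In either model, first-stage odds of 1 arise only from ${+}{-}{+}$ and ${-}{+}{-}$. So the triple $(1,1,1)$ arises only from the two windows of theorem 1, on which class 1 has probability $121/185$ and $64/185$ respectively.

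In the original model these windows are equally likely, and $\mathbf g^2(1,1,1)$ gives class 1 probability $1/2$. The new model multiplies both likelihoods of $+$ by $5/9$ and both likelihoods of $-$ by $10/9$. The windows now occur in the ratio $1:2$, and the probability becomes $(121+2\cdot64)/555=83/185$. ∎

Since $\mathbf g^1(1,1,1)$ gives probability $1/2$, the new model also has $\mathbf g^2\ne\mathbf g^1$.

## Other image models

The numbers above were chosen to make the arithmetic easy. We now show that the loss does not depend on them.

Allow any number of classes and any stationary label field, on the line or on the 4-connected plane. The data remain class-conditionally independent. Let $N$ consist of pixel 0 and its neighbours, and let the *rim* $R$ consist of the pixels exactly two steps from 0. A *window* assigns a vector $\mathbf q^0_j$ in the probability simplex $\Delta$ to each $j\in N\cup R$. The function $\mathbf F^1$ conditions on $N$, and $\mathbf F^2$ on $N\cup R$. Throughout this section we assume that **every labeling of $N\cup R$ has positive probability**.

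The likelihood of class $\alpha$ at pixel $j$ is proportional to $\mathbf q_j^0(\alpha)/\pi(\alpha)$. So the posterior probability of $Y_i=\alpha$, given the data on a finite set $W\ni i$, is proportional to

$$\mathbf q_i^0(\alpha)\;\mathbb E\Big[\prod_{j\in W\setminus\{i\}}\frac{\mathbf q^0_j(Y_j)}{\pi(Y_j)}\;\Big|\;Y_i=\alpha\Big],\tag{2}$$

where the expectation is over the labels only. This involves the data only through their PPs, so it is also the posterior given those PPs. It defines $\mathbf F^1$ and $\mathbf F^2$ as continuous rational functions on all windows. A pixel with $\mathbf q^0_j=\pi$ drops out of (2), and we call such a pixel *blank*.

### What can the first update produce?

The next argument adapts the fixed-point proof of matrix scaling (Menon [5]; see [3, §3.3] for its history). It uses Brouwer's theorem [6]: a continuous map of a non-empty compact convex subset of $\mathbb R^n$ into itself has a fixed point.

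**Lemma** *For any vectors $\mathbf u_i\in\Delta$, $i\in N$, there is a window with blank rim for which $\mathbf q^1_i=\mathbf u_i$ for all $i\in N$.*

*Proof.* Keep the rim blank. By (2), $\mathbf q^1_i\propto\mathbf q^0_i\,\mathbf s_i$ componentwise, where $\mathbf s_i$ is a strictly positive vector depending continuously on $(\mathbf q^0_j)_{j\in N}$. Map $\Delta^N$ into itself by replacing each $\mathbf q^0_i$ with the normalization of $\mathbf u_i/\mathbf s_i$. At a fixed point, $\mathbf q^0_i\,\mathbf s_i\propto\mathbf u_i$ for every $i$. ∎

### For which label fields does the identity fail?

**Theorem 4** *Suppose that either*

1. *the labels form a stationary Markov chain whose transition matrix has positive entries and at least two different rows; or*
2. *the labels form a stationary field on the line or plane, every labeling of $N\cup R$ has positive probability, and $Y_0$ is not independent of $Y_j$ for some $j\in R$.*

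*Then there are two windows with the same $(\mathbf q_i^1)_{i\in N}$ and different values of $\mathbf F^2$.*

*Proof.* It is enough to find one window on which $\mathbf F^2\ne\mathbf F^1$. The lemma then gives a second window with the same first-stage vectors and a blank rim. On the second window $\mathbf F^2=\mathbf q^1_0$, whereas on the first $\mathbf F^2\ne\mathbf q_0^1$.

In case 2, make pixel $j$ certain of class $\gamma$ and leave the rest blank. Then $\mathbf F^1=\pi$ and $\mathbf F^2=\mathbf D(Y_0\mid Y_j=\gamma)$, and these differ for some $\gamma$.

In case 1, there are classes $\alpha,\beta$ whose rows in $P$ differ and whose columns are not proportional. To see this, note that $P$ has rank at least two, and choose two classes with non-proportional columns. If their rows agree, take a third class with a different row. Its column is proportional to at most one of the two, so pair it with the other.

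Now make pixel $-2$ certain of class $\gamma$, give pixel $-1$ the prior conditioned on $\{\alpha,\beta\}$, and leave the rest blank. Then

$$\mathbf F^2=\frac{P_{\gamma\alpha}P_{\alpha\,\cdot}+P_{\gamma\beta}P_{\beta\,\cdot}}{P_{\gamma\alpha}+P_{\gamma\beta}}.$$

This varies with $\gamma$, while $\mathbf F^1$ does not. ∎

### Is the loss seen with positive probability?

**Theorem 5** *Under either hypothesis of theorem 4, every measurable function of $(\mathbf q_i^1)_{i\in N}$ differs from $\mathbf F^2$ with positive probability*

- *for some data distribution with finitely many values; and*
- *for every data distribution under which $\mathbf q_i^0$ has a density that is positive throughout the interior of $\Delta$.*

The second case includes two Gaussian classes with equal variances and different means.

*Proof.* For the first claim, introduce a data value for each vector $\mathbf r$ occurring in the two windows of theorem 4. Give it probability $\varepsilon\,\mathbf r(\alpha)/\pi(\alpha)$ in class $\alpha$, with $\varepsilon>0$ small, so that its PP is $\mathbf r$. Put the remaining probability on one further value. Both windows now have positive probability.

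For the second claim, the window has a positive density. So almost sure agreement would mean that $\mathbf F^2$ is a function of $\mathbf u=(\mathbf q^1_i)_{i\in N}$ outside a Lebesgue null set.

With the rim blank, the smooth map $(\mathbf q_i^0)_{i\in N}\mapsto\mathbf u$ preserves which components are zero. By the lemma it therefore maps the interior of $\Delta^N$ onto itself. The critical values of a smooth map form a null set (Sard's theorem [6]), so its Jacobian is non-zero somewhere. Near that window, the rim vectors $\mathbf z$ and the outputs $\mathbf u$ serve as coordinates on a product neighbourhood.

By Fubini's theorem and continuity, $\mathbf F^2(\mathbf z,\mathbf u)$ does not depend on $\mathbf z$ there. Taking $\mathbf z$ blank shows that it equals $\mathbf u_0$. The rational functions $\mathbf F^2$ and $\mathbf F^1$ thus agree on an open set, and hence everywhere. This contradicts theorem 4. ∎

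## Conclusions

Poole's theorem that $\mathbf F^2\ne\mathbf g^2.\mathbf g^1$ follows from the cancellation $2\cdot\frac14\cdot2=1$, which makes the first update confuse a striped window with its negative (theorem 1). In addition:

- In the same two-class instance, IOU has a strictly larger error rate than the single-stage classifier of equal reach, at every iteration after the first. (Theorem 2.)
- For the same chain, the second updating function depends on the data distributions. (Theorem 3.)
- The two-iteration identity fails for every chain with positive transitions and dependent labels. It also fails for stationary planar fields with positive window probabilities and dependence at distance two. (Theorem 4.)
- For those label fields, the failure has positive probability for suitable finite-valued data, and whenever the initial PPs have a positive density on the interior of the simplex. (Theorem 5.)

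## References

[1] **A R Baranwal**, "The value of depth in message passing on sparse graphs: a Kesten-Stigum dichotomy", arXiv:2607.16676, 2026.

[2] **L E Baum**, T Petrie, G Soules and N Weiss, "A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains", *Ann. Math. Statist.*, vol. 41, pp. 164-171, 1970.

[3] **M Idel**, "A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps", arXiv:1609.06349, 2016.

[4] **J Kittler** and J Föglein, "On compatibility and support functions in probabilistic relaxation", *CVGIP*, vol. 34, pp. 257-267, 1986.

[5] **M V Menon**, "Reduction of a matrix with positive elements to a doubly stochastic matrix", *Proc. Amer. Math. Soc.*, vol. 18, pp. 244-247, 1967.

[6] **J W Milnor**, *Topology from the differentiable viewpoint*, University Press of Virginia, 1965.

[7] **J Pearl**, *Probabilistic reasoning in intelligent systems*, Morgan Kaufmann, 1988.

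[8] **S Peleg**, "A new probabilistic relaxation scheme", *IEEE Trans. PAMI*, vol. 2, pp. 362-369, 1980.

[9] **I Poole**, *Contextual image classification*, unpublished PhD thesis, submitted 1989 (as cited in [10]).

[10] **I Poole**, "Optimal probabilistic relaxation labeling", *Proc. British Machine Vision Conference*, pp. 18.1-18.6, 1990. doi:10.5244/C.4.18.
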